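# Vector Equilibrium Problems over Product Sets: Essential Quasimonotonicity Characterizes No-Regret Solvability under Linear Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider vector equilibrium problems over a product of $n$ convex sets, ordered by the nonnegative orthant, whose strong solutions are Nash equilibria. Let the sets be weakly compact, and let the bifunction be convex and uniformly Lipschitz in its second argument, and monotone and hemicontinuous in each player's own variable. We prove that essential quasimonotonicity is necessary and sufficient for the averages of all no-regret sequences to cluster only at weak solutions, under every linear perturbation. For continuous data in finite dimensions, its Pareto form is necessary and sufficient for the same statement about strong solutions. If essential quasimonotonicity holds for every subgroup of players, then strong solutions exist on compact convex sets in topological vector spaces, with no continuity in the opponents' variables. Under the same condition, for bounded operators in dimension $d$ that are Lipschitz in each player's own variable, an $\varepsilon$-solution of the normalized problem can be found with $O(n^3d\log(n/\varepsilon))$ evaluations. An example shows that the existence theorem of Kassay, Miholca and Vinh for sums extends neither to pseudomonotone bifunctions nor, in general, to strong solutions.

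**Keywords** Strong vector equilibrium problem · Essential quasimonotonicity · Nash equilibrium · No-regret sequence · Coarse correlated equilibrium

**Mathematics Subject Classification** 49J40 · 47H05 · 91A10 · 91A26

## 1 Introduction

Existence theory for equilibrium problems has two classical sources. Fan's inequality [1] rests on continuity, while Minty's method rests on monotonicity. Blum and Oettli [2] joined them in a theorem on the sum of two bifunctions. For vector bifunctions, Kassay and Miholca [3] replaced monotonicity by *essential quasimonotonicity*, a vector form of the diagonal concavity of Zhou and Chen [4]. Kassay, Miholca and Vinh [5] carried this over to multivalued quasi-equilibrium problems. Their theorem gives weak solutions. They asked whether strong solutions can be obtained as well, and whether pseudomonotonicity [6] could serve instead.

On product sets, strong solutions are Nash equilibria. Monotonicity methods for such problems usually add up the players' inequalities with weights chosen in advance (see Rosen [7], Konnov [8] and Ansari and Khan [9]). Essential quasimonotonicity involves no such choice.

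Fixed weights also occur in the theory of learning in games. If all players have vanishing regret, the empirical distribution of play approaches the coarse correlated equilibria [10], but the average strategies need not approach Nash equilibria. They do in socially concave games [11,12] and in zero-sum polymatrix games [13]; see [14,15] for related results. These are sufficient conditions. Uniqueness of the coarse correlated equilibrium of a given finite game is studied in [16].

This leads to the following question. *Which equilibrium problems are solved by every no-regret process, and what does essential quasimonotonicity say about their strong solutions?*

We show that, once linear perturbations are allowed, the notion of [3,5] is the exact condition for weak solutions. For continuous data in finite dimensions, its Pareto form is the exact condition for Nash equilibria (Theorem 3.1). A hereditary form yields strong solutions without any continuity in the opponents' variables (Theorem 3.2). For bounded operators in finite dimensions that are Lipschitz in the own variables, it also yields a polynomial bound on the number of evaluations needed to approximate them (Theorem 3.3). For unrestricted sums, both questions of [5] have negative answers (Example 3.2).

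Section 2 fixes the setting and recalls the tools. Section 3 contains the results, with examples that delimit them. Section 4 lists what remains open.

## 2 Preliminaries

Let $I=\{1,\dots,n\}$ and $C=\mathbb R^n_+$. For $i\in I$, let $K_i$ be a nonempty convex subset of a real Hausdorff topological vector space $X_i$. Except in Theorem 3.2, $K=K_1\times\dots\times K_n$. We write $(v,x_{-i})$ for the point obtained from $x$ by replacing $x_i$ with $v$. Given $g_i:K\times K_i\to\mathbb R$, put
$$G(x,y)=(g_1(x,y_1),\dots,g_n(x,y_n)).$$
A point $\bar x\in K$ is a *weak solution* iff
$$G(\bar x,y)\notin-\operatorname{int}C\quad\text{for all }y\in K,$$
and a *strong solution* iff
$$G(\bar x,y)\notin-C\setminus\{0\}\quad\text{for all }y\in K.$$
Player $i$ is *satisfied* at $x$ iff $g_i(x,v)\ge0$ whenever $(v,x_{-i})\in K$. On a product, $\bar x$ is a weak solution iff some player is satisfied at $\bar x$, and a strong solution iff all players are.

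We shall use the following assumptions.

**(A1)** $g_i(x,x_i)=0$, and $g_i(x,\cdot)$ is convex and lower semicontinuous.

**(A2)** If $x,y\in K$ differ only in coordinate $i$, then $\limsup_{t\downarrow0}g_i(x+t(y-x),y_i)\le g_i(x,y_i)$.

**(A3)** The $X_i$ are normed, the $K_i$ are weakly compact of diameter at most $1$, and all functions $g_i(x,\cdot)$ are Lipschitz with a common constant $M$.

**(A4)** If $x,y\in K$ differ only in coordinate $i$, then $g_i(x,y_i)+g_i(y,x_i)\le0$.

The bound on the diameter is a normalization. None of these assumptions requires continuity in $x_{-i}$. A game whose costs $c_i$ are convex and uniformly Lipschitz in $x_i$, on sets as in (A3), satisfies all four with
$$g_i(x,v)=c_i(v,x_{-i})-c_i(x).\tag{1}$$
A variational inequality corresponds to
$$g_i(x,v)=\langle T_ix,v-x_i\rangle,\qquad T_i:K\to X_i^*.\tag{2}$$

For convex functions $\varphi_i:K_i\to\mathbb R$, let $G^\varphi$ have the components $g_i(x,v)+\varphi_i(v)-\varphi_i(x_i)$. If $\varphi_i=p_i\in X_i^*$, we call $G^p$ a *linear perturbation* of $G$.

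Let $\mathcal P(L)$ be the set of finitely supported probability measures on $L$. For $\mu\in\mathcal P(K)$ with barycenter $z=b(\mu)$, define $e(\mu)\in\mathbb R^n$ by
$$e_i(\mu)=\int g_i(x,z_i)\,d\mu(x).$$
Linear perturbations leave $e(\mu)$ unchanged and preserve (A1)–(A4), up to the value of $M$.

For $\emptyset\ne R\subset I$, an *$R$-slice* is a nonempty set of the form $\{x\in K:x_j=a_j\text{ for }j\notin R\}$. The unit simplex of $\mathbb R^R$ is denoted by $\Delta_R$.

**Definition 2.1** The bifunction $G$ is

1. *essentially quasimonotone* ([3]; [5, Definition 2.6]) iff $e(\mu)\notin\operatorname{int}C$ for all $\mu\in\mathcal P(K)$;
2. essentially quasimonotone *on an $R$-slice $L$* iff no $\mu\in\mathcal P(L)$ has $e_i(\mu)>0$ for all $i\in R$;
3. *hereditarily* essentially quasimonotone iff it is essentially quasimonotone on every $R$-slice, for every $R$;
4. *strongly* essentially quasimonotone iff $e(\mu)\notin C\setminus\{0\}$ for all $\mu\in\mathcal P(K)$.

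Under (A1), $e_j(\mu)=0$ for $j\notin R$ when $\mu$ is carried by an $R$-slice. Hence property 4 implies property 3, which implies property 1.

*Remark 2.1* Assume (A1) and let $\xi\in\operatorname{int}C$. If $\xi\cdot G$ is concave in its first argument, then $\xi\cdot e(\mu)\le0$ by Jensen's inequality. The same holds if $\xi\cdot G$ is monotone, since $\xi\cdot e(\mu)\le\iint\xi\cdot G\,d\mu\,d\mu\le0$. Thus property 4 covers socially concave and zero-sum polymatrix games in the form (1), and Rosen's weighted monotone operators in the form (2).

The next example shows that property 4 does not require fixed weights.

*Example 2.1* Let $K=[0,1]^2$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,1]$. For small $\eta>0$, use (2) with
$$T_1x=x_1+3\eta\chi(x_1)\sin(x_2/\eta),\qquad T_2x=x_2+3\eta\chi(1-x_1)\sin(x_1/\eta).$$
Let $\mu$ have barycenter $z$ and standard deviations $\sigma_1,\sigma_2$. Then $-e_i(\mu)=\int(T_ix-T_iz)(x_i-z_i)\,d\mu$.

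If $z_1\le1/2$, the oscillating term of $T_2x$ is at most $18\eta|x_1-z_1|$ in modulus. Therefore
$$-e_1\ge\tfrac12\sigma_1^2-3\sigma_1\sigma_2,\qquad-e_2\ge\sigma_2^2-18\eta\sigma_1\sigma_2.$$
If $z_1>1/2$, the same bound applies to the oscillating term of $T_1x$, and
$$-e_1\ge\tfrac12\sigma_1^2,\qquad-e_2\ge\sigma_2^2-4\sigma_1\sigma_2.$$
In both cases $e(\mu)\in C$ forces $\sigma_1=\sigma_2=0$. So $G$ is strongly essentially quasimonotone.

The Jacobian of $T$ takes the values $\begin{pmatrix}1&3\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\3&1\end{pmatrix}$. Monotonicity of $(\xi_1T_1,\xi_2T_2)$ would give $9\xi_1^2\le4\xi_1\xi_2$ and $9\xi_2^2\le4\xi_1\xi_2$, which forces $\xi=0$.

**Definition 2.2** The *regret* of player $i$ under $\mu$ is
$$\rho_i(\mu)=\sup_{v\in K_i}\int-g_i(x,v)\,d\mu(x).$$
The measure $\mu$ is a *coarse correlated equilibrium* (for short, CCE) iff $\rho_i(\mu)\le0$ for all $i$. A sequence $(x^t)$ in $K$ is a *no-regret sequence* iff its empirical measures $\mu_N=\frac1N\sum_{t\le N}\delta_{x^t}$ satisfy $\limsup_N\rho_i(\mu_N)\le0$ for all $i$. Its *averages* are the points $b(\mu_N)$.

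*Remark 2.2* Assume (A1) and (A3), and let $\mu\in\mathcal P(K)$ be a CCE. Any sequence in the support of $\mu$ whose frequencies tend to $\mu$ is a no-regret sequence, and its averages tend to $b(\mu)$.

We need the following theorem on maximal elements, which is also the main tool of [5], and three elementary facts.

**Lemma 2.1** ([17], Theorem 5.1) *Let $L$ be a nonempty compact convex set in a Hausdorff topological vector space. Suppose that $\Phi:L\rightrightarrows L$ has convex values and open lower sections, and that $z\notin\Phi(z)$ for all $z$. Then $\Phi(z)=\emptyset$ for some $z\in L$.*

**Lemma 2.2** *Assume (A1) and (A2). If $g_i(y,x_i)\le0$ for all $y\in K$ that differ from $x$ only in coordinate $i$, then $i$ is satisfied at $x$.*

*Proof* This is Minty's argument. Let $(v,x_{-i})\in K$ and $y^t=(x_i+t(v-x_i),x_{-i})$ for $0<t<1$. Then
$$0=g_i(y^t,y_i^t)\le(1-t)g_i(y^t,x_i)+tg_i(y^t,v)\le tg_i(y^t,v).$$
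Divide by $t$ and use (A2). □

**Lemma 2.3** *Assume (A1) and (A3). For $\mu\in\mathcal P(K)$ and $i\in I$ there is $p_i\in X_i^*$ such that*
$$\int\big[g_i(x,v)+\langle p_i,v-x_i\rangle\big]\,d\mu(x)\ge e_i(\mu)\quad\text{for all }v\in K_i.$$

*Proof* The function $v\mapsto\int g_i(x,v)\,d\mu$ is convex and Lipschitz on $K_i$. It extends to such a function on $X_i$, so it has a subgradient at $b(\mu)_i$. Take $-p_i$ to be this subgradient. □

**Lemma 2.4** *Let $L\subset K$ be compact, convex and finite dimensional, and let the $g_i$ be continuous. For each Borel probability measure $\mu$ on $L$ there is $\nu\in\mathcal P(L)$ with $b(\nu)=b(\mu)$ and $e(\nu)=e(\mu)$.*

*Proof* Put $\Psi(x)=(x,G(x,b(\mu)))$. The set $\operatorname{conv}\Psi(L)$ is compact, and so it contains $\int\Psi\,d\mu$. □

## 3 No-Regret Averages and Strong Solutions under Essential Quasimonotonicity

We begin with two lemmas. The first says that the barycenter of an approximate CCE is an approximate Minty point for some weights. It will be used both in the characterization and in the algorithm.

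**Lemma 3.1** *Assume (A1) and (A3), and let $G$ be essentially quasimonotone on an $R$-slice $L$. Let $0<s\le1$, and let $\mu\in\mathcal P(L)$ satisfy $\rho_i(\mu)\le s^2$ for $i\in R$. Put $z=b(\mu)$. Then there is $\xi\in\Delta_R$ such that*
$$\sum_{i\in R}\xi_i\,g_i(y,z_i)\le(M+1)s\quad\text{for all }y\in L.\tag{3}$$

*Proof* Suppose that some $\nu\in\mathcal P(L)$ has $\int g_i(y,z_i)\,d\nu(y)>(M+1)s$ for all $i\in R$. Put $\mu'=(1-s)\mu+s\nu$ and $z'=b(\mu')$. Then $\|z_i'-z_i\|\le s$, and for $i\in R$
$$e_i(\mu')=(1-s)\int g_i(x,z_i')\,d\mu+s\int g_i(y,z_i')\,d\nu>-s^2+s\big[(M+1)s-Ms\big]=0.$$
This contradicts the hypothesis on $L$.

Consequently, the convex hull of the vectors $(g_i(y,z_i)-(M+1)s)_{i\in R}$, $y\in L$, does not meet the open positive orthant of $\mathbb R^R$. Separating these two sets gives (3). □

The second lemma identifies the groups of players that averaging can leave unsatisfied.

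**Lemma 3.2** *Assume (A1)–(A4) and let $\emptyset\ne S\subset I$. The following are equivalent.*

(a) *There is $\mu\in\mathcal P(K)$ with $e(\mu)\in C$ and $e_i(\mu)>0$ for all $i\in S$.*

(b) *Some linear perturbation of $G$ has a finitely supported CCE at whose barycenter no player of $S$ is satisfied in the perturbed problem.*

*Proof* (b)⇒(a). Since $e$ is invariant under linear perturbations, we may assume that $\mu$ is a CCE of $G$ itself. Let $z=b(\mu)$. By Lemma 2.2, for each $i\in S$ there is $y^i$, differing from $z$ only in coordinate $i$, with $\alpha_i:=g_i(y^i,z_i)>0$. Note that $g_j(y^i,z_j)=0$ for $j\ne i$. Put
$$\nu=(1-s)\mu+\frac{s}{|S|}\sum_{i\in S}\delta_{y^i}.$$
The barycenter of $\nu$ agrees with $z$ outside $S$, and is within $s$ of $z$ in every coordinate. As $\mu$ is a CCE, we obtain $e_j(\nu)\ge0$ for $j\notin S$, and
$$e_i(\nu)\ge s\big(\alpha_i/|S|-Ms\big)>0$$
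for $i\in S$ and small $s>0$.

(a)⇒(b). Let $z=b(\mu)$ and $i\in S$. Since $e_i(\mu)>0$, the set $K_i$ is not a singleton. Choose $d_i\ne0$ with $z_i+d_i\in K_i$, a functional $a_i\in X_i^*$ with $\langle a_i,d_i\rangle=1$, and $p_i$ as in Lemma 2.3.

For $k\in\{0,\dots,n\}^S$, let $y(k)$ have the coordinates $z_i+(k_i/n)d_i$ for $i\in S$ and $z_j$ for $j\notin S$. Put
$$\nu_k=(1-s)\mu+s\delta_{y(k)},\qquad u(k)=b(\nu_k).$$
For $i\in S$, $v\in K_i$ and $q_i=p_i\pm\kappa a_i$, we have
$$\int\big[g_i(x,v)+\langle q_i,v-x_i\rangle\big]d\nu_k\ge(1-s)e_i(\mu)-s(M+\|p_i\|)-\kappa\|a_i\|.$$
Fix $s,\kappa>0$ so small that all these lower bounds are positive. For $j\notin S$ we have $e_j(\nu_k)=(1-s)e_j(\mu)\ge0$, and we choose $q_j$ by applying Lemma 2.3 to $\nu_k$. Then $\nu_k$ is a CCE of $G^q$ for every $k$ and every choice of signs.

Call $k$ *exceptional for $i\in S$* iff player $i$ is satisfied at $u(k)$ for both signs. This means that
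$$g_i(u(k),v)+\langle p_i,v-u_i(k)\rangle\ge\kappa\,|\langle a_i,v-u_i(k)\rangle|\quad\text{for all }v\in K_i.\tag{4}$$
Suppose that $k\ne k'$ differ only in coordinate $i$ and are both exceptional for $i$. Adding the two instances of (4) gives
$$g_i(u(k),u_i(k'))+g_i(u(k'),u_i(k))>0,$$
contrary to (A4). Hence at most $|S|(n+1)^{|S|-1}<(n+1)^{|S|}$ grid points are exceptional for some player.

Take a point $k$ that is exceptional for nobody. For each $i\in S$, choose a sign for which $i$ is not satisfied at $u(k)$. This proves (b). □

These lemmas lead to the characterization.

**Theorem 3.1** *Assume (A1)–(A4).*

1. *$G$ is essentially quasimonotone iff, for every linear perturbation $G^p$ and every no-regret sequence of $G^p$, all weak cluster points of the averages are weak solutions for $G^p$.*
2. *$G$ is strongly essentially quasimonotone iff, for every linear perturbation $G^p$, the barycenter of each finitely supported CCE of $G^p$ is a strong solution for $G^p$.*

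*Suppose in addition that the $X_i$ are finite dimensional and the $g_i$ are continuous.*

3. *$G$ is strongly essentially quasimonotone iff, for every linear perturbation $G^p$ and every no-regret sequence of $G^p$, all cluster points of the averages are strong solutions for $G^p$.*
4. *$G$ is hereditarily essentially quasimonotone iff, for all continuous strictly convex $\varphi_i$, there is a strong solution $\bar x$ for $G^\varphi$ such that every no-regret sequence of $G^\varphi$ satisfies*
$$\frac1N\sum_{t\le N}\|x^t-\bar x\|\to0.\tag{5}$$

*Proof* 1. Let $G$ be essentially quasimonotone. Since $G^p$ has the same properties, we may take $p=0$. For a no-regret sequence with averages $z^N$, Lemma 3.1 gives, for large $N$, weights $\xi^N\in\Delta_I$ and numbers $s_N\to0$ such that
$$\xi^N\cdot G(y,z^N)\le(M+1)s_N\quad\text{for all }y\in K.$$
Let $z$ be a weak cluster point of $(z^N)$. Pass to a subnet along which $z^N\rightharpoonup z$ and $\xi^N\to\xi$. The functions $g_i(y,\cdot)$ are bounded and weakly lower semicontinuous, so $\xi\cdot G(y,z)\le0$ for all $y\in K$. Choose $i$ with $\xi_i>0$, and let $y$ differ from $z$ only in coordinate $i$. Then $g_i(y,z_i)\le0$, and $i$ is satisfied at $z$ by Lemma 2.2.

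The converse follows from Lemma 3.2 with $S=I$ and Remark 2.2.

2. Apply Lemma 3.2 to each singleton $S$.

3. The "if" part follows from part 2 and Remark 2.2. For the other part, take $p=0$ again, and let $z$ be a cluster point of the averages. A subsequence of the empirical measures converges weakly to a Borel measure $\mu$ with barycenter $z$. By continuity, $\mu$ is a CCE.

Suppose that player $i$ is not satisfied at $z$. The construction in (b)⇒(a) of Lemma 3.2, with $S=\{i\}$, gives a Borel measure $\nu$ with $e(\nu)\in C\setminus\{0\}$. By Lemma 2.4, this contradicts strong essential quasimonotonicity.

4. Let $G$ be hereditarily essentially quasimonotone, and let $\mu$ be a Borel CCE of $G^\varphi$ with barycenter $z$. Let $R$ be the set of those $i$ for which $x_i$ is not $\mu$-almost surely constant. Testing with $v=z_i$ and using strict convexity, we get
$$e_i(\mu)\ge\int\varphi_i(x_i)\,d\mu-\varphi_i(z_i)>0\quad\text{for }i\in R,$$
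where $e$ refers to $G$. If $R\ne\emptyset$, then $\mu$ is carried by an $R$-slice, and Lemma 2.4 gives a contradiction.

So every Borel CCE of $G^\varphi$ is a Dirac measure. These equilibria form a convex set, hence there is at most one. Fan's inequality [1], applied to the sum of the components of $G^\varphi$, gives a strong solution $\bar x$. Thus $\delta_{\bar x}$ is the only CCE. The empirical measures of any no-regret sequence therefore converge weakly to $\delta_{\bar x}$, which is (5).

Conversely, let $\mu\in\mathcal P(K)$ be carried by an $R$-slice, with $e_i(\mu)>0$ for all $i\in R$. Then $\mu$ is not a Dirac measure. These inequalities persist after perturbation by $\lambda|\cdot|^2$, where $|\cdot|$ is a Euclidean norm and $\lambda>0$ is small. The other components of $e(\mu)$ remain zero. By Lemma 2.3, $\mu$ is a CCE of $G^\varphi$ for suitable $\varphi_i=\lambda|\cdot|^2+p_i$. The sequence of Remark 2.2 then violates (5) for every $\bar x$. □

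For operators, the condition has a dual form. It is Rosen's inequality with weights that may depend on one of the two points.

**Corollary 3.1** *Let $G$ be given by (2) and satisfy (A3). Then $G$ is essentially quasimonotone on an $R$-slice $L$ iff for every $z\in L$ there is $\xi(z)\in\Delta_R$ such that*
$$\sum_{i\in R}\xi_i(z)\langle T_iy-T_iz,\,y_i-z_i\rangle\ge0\quad\text{for all }y\in L.\tag{6}$$

*Proof* For necessity, note that $\delta_z$ is a CCE of $G^p$ with $p=-Tz$. Apply Lemma 3.1, let $s\to0$, and take a cluster point of the weights. For sufficiency, integrate (6) against $\mu\in\mathcal P(L)$ with $z=b(\mu)$. This gives $\sum_{i\in R}\xi_i(z)e_i(\mu)\le0$. □

In concrete games, Theorem 3.1 supplies converses to known convergence results.

**Corollary 3.2** *Consider a Cournot oligopoly with $n\ge2$ firms, $K_i=[0,\beta_i]$ with $\beta_i>0$, and profits $x_iP(Q)-m_ix_i$, where $Q=\sum_jx_j$. Let $P$ be nonincreasing and of class $C^2$ on $[0,\sum_i\beta_i]$, and let $QP(Q)$ be concave there. Then the averages of all no-regret sequences cluster only at Nash equilibria, for every $m\in\mathbb R^n$, iff $P$ is convex.*

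*Proof* For $0<x_i\le Q$, the number $2P'+x_iP''$ is a convex combination of $2P'$ and $2P'+QP''$. So each profit is concave in the firm's own output, and part 3 of Theorem 3.1 applies to (1). With $z=b(\mu)$ and $Z=\sum_iz_i$,
$$e_i(\mu)=\int\big[x_iP(Q)-z_iP(Q-x_i+z_i)\big]\,d\mu.$$
If $P$ is convex, Jensen's inequality gives $\sum_ie_i(\mu)\le ZP(Z)-ZP(Z)=0$. This is the social concavity argument of [11].

If $P$ is not convex, choose an interior point $z$ of $K$ with $P''(Z)<0$. Let $\mu$ give equal mass to the two points $z\pm(\eta,-\eta,0,\dots,0)$. For small $\eta>0$,
$$e_i(\mu)=z_i\big[P(Z)-\tfrac12P(Z+\eta)-\tfrac12P(Z-\eta)\big]>0\quad\text{for }i=1,2,$$
while $e_i(\mu)=0$ for $i>2$. □

We turn to the existence of strong solutions. Here the players may share a constraint, so that player $i$ chooses from $A_i(x)=\{v:(v,x_{-i})\in K\}$.

**Theorem 3.2** *Let $K$ be a nonempty compact convex subset of $K_1\times\dots\times K_n$. Assume (A1) and (A2), and let $G$ be hereditarily essentially quasimonotone. Then there is $\bar x\in K$ such that*
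$$g_i(\bar x,v)\ge0\quad\text{for all }v\in A_i(\bar x)\text{ and all }i\in I.$$
*If $K$ is the whole product, $\bar x$ is a strong solution.*

*Proof* We claim that for each $R$-slice $L$ there are $z\in L$ and $\xi\in\Delta_R$ such that
$$\sum_{i\in R}\xi_i\,g_i(y,z_i)\le0\quad\text{for all }y\in L.\tag{7}$$
For $z\in L$ put
$$\Phi(z)=\Big\{b(\nu):\nu\in\mathcal P(L),\ \int g_i(y,z_i)\,d\nu(y)>0\text{ for all }i\in R\Big\}.$$
This set is convex. The lower sections of $\Phi$ are unions of open sets, by lower semicontinuity. Essential quasimonotonicity on $L$ says that $z\notin\Phi(z)$. By Lemma 2.1, $\Phi(z)=\emptyset$ for some $z$. Separation in $\mathbb R^R$, as in Lemma 3.1, now gives (7).

Start with $L_0=K$ and $R_0=I$. Given an $R_k$-slice $L_k$, choose $z^k$ and $\xi^k$ as in (7), and set
$$S_k=\{i\in R_k:\xi_i^k>0\},\qquad R_{k+1}=R_k\setminus S_k,$$
$$L_{k+1}=\{x\in L_k:x_i=z_i^k\text{ for }i\in S_k\}.$$
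The set $L_{k+1}$ contains $z^k$. After at most $n$ steps, all coordinates are fixed and a single point $\bar x$ remains.

Let $i\in S_k$, and let $y\in K$ differ from $\bar x$ only in coordinate $i$. Then $y\in L_k$. In (7) for $L_k$, each term with $j\ne i$ vanishes, because either $\xi_j^k=0$ or $y_j=z_j^k$. Hence $g_i(y,\bar x_i)\le0$, and Lemma 2.2 completes the proof. □

*Remark 3.1* In Theorem 3.2 it is not enough to test measures with two-point support. For operators, that test amounts to the $P_0$ property [18].

*Example 3.1* Let $K=[0,1]^2$ and $T_1x=x_1-x_2$. Let $T_2x=1$ if $x_1\ge1/2$, and $T_2x=-1$ otherwise. For $\mu=\lambda\delta_x+(1-\lambda)\delta_y$,
$$e_i(\mu)=-\lambda(1-\lambda)(T_ix-T_iy)(x_i-y_i).$$
Each $T_i$ is nondecreasing in $x_i$. If $x_2>y_2$ and $e_2(\mu)>0$, then $x_1<y_1$, and so $e_1(\mu)<0$. Thus the two-point test holds on all slices.

Player 1 is satisfied only if $x_1=x_2$. Player 2 needs $x_2=0$ when $x_1\ge1/2$, and $x_2=1$ when $x_1<1/2$. So there is no strong solution.

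Theorem 3.1 of [5] gives weak solutions for $G+H$, where $G$ is essentially quasimonotone and $H$ satisfies convexity and semicontinuity assumptions. The next example answers the questions raised in Remark 3.4 and Section 4 of [5].

*Example 3.2* Let $B$ be the closed unit ball of $\ell^2$, with the weak topology, and let $K=[-1,1]\times B$. Let $\Lambda$ be the compact diagonal operator with entries $1/k$. Put $\gamma(s)=0$ for $s\le0$. On $[1/(k+1),1/k]$, let $\gamma$ run along the quarter circle from the $(k+1)$th unit vector to the $k$th. Then $\gamma$ is weakly continuous, and $\|\gamma(s)\|=1$ for $s>0$.

For $x=(s,u)$ and $y=(r,v)$ put
$$g(x,y)=(1+\|u\|^2)(r-s),\qquad h_1(x,y)=-\tfrac32(r-s),$$
$$h_2(x,y)=\langle\Lambda(u-\gamma(s)),v-u\rangle.$$
All three functions vanish on the diagonal and are affine and weakly continuous in $y$. In $x$, the functions $h_1,h_2$ are weakly continuous, and $g$ is continuous on segments.

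We claim that no $x\in K$ satisfies $g(x,y)+h_1(x,y)\ge0$ and $h_2(x,y)\ge0$ for all $y$. Taking $v=\gamma(s)$ in the second inequality gives $u=\gamma(s)$. The first then reads
$$\big(\|\gamma(s)\|^2-\tfrac12\big)(r-s)\ge0\quad\text{for all }r\in[-1,1].$$
It forces $s=-1$ if $s>0$, and $s=1$ if $s\le0$. Both are impossible.

Now take $D=K$ and $A(x)=K$ in [5, Theorem 3.1].

1. The scalar pair $G=g$, $H=h_1+h_2$ satisfies all the hypotheses other than essential quasimonotonicity. Moreover, $g$ is pseudomonotone, since $g(x,y)$ has the sign of $r-s$. Varying $r$ and $v$ separately shows that the problem has no solution. So pseudomonotonicity cannot replace essential quasimonotonicity.
2. The pair $G=(g,0)$, $H=(h_1,h_2)$ with $C=\mathbb R^2_+$ satisfies all the hypotheses, and $G$ is hereditarily essentially quasimonotone. Yet $G+H$ has no strong solution. Thus an arbitrary weakly continuous summand cannot be added in Theorem 3.2.
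3. Add a third player with a one-point strategy set. The bifunction $(g+h_1,h_2,0)$ is essentially quasimonotone and has no strong solution. So the word "hereditarily" cannot be dropped from Theorem 3.2.

Finally, we give a constructive counterpart of Theorem 3.2 for operators. We assume the following, which can be arranged by scaling whenever the $T_i$ are bounded and uniformly Lipschitz in their own variables.

**(A5)** $K_i\subset\mathbb R^{d_i}$ is compact and convex with Euclidean diameter at most $1$, where $d_i\ge1$ and $d=\sum_id_i$. The $g_i$ are given by (2), $\|T_i\|\le1$, and $T_i(\cdot,x_{-i})$ is $1$-Lipschitz for each $x_{-i}$.

The dependence of $T_i$ on $x_{-i}$ may be discontinuous. The sets $K_i$ are known, and we count only the evaluations of $T=(T_1,\dots,T_n)$.

The next lemma is a version of the cutting-plane method of Papadimitriou and Roughgarden [19] (see also [15]). It uses Grünbaum's theorem [20]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume.

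**Lemma 3.3** *Assume (A5). Let $L$ be a $U$-slice and $0<r\le1$. With at most $N=\lceil6d\ln(2/r)\rceil$ evaluations one can find $\mu\in\mathcal P(L)$, supported by the evaluated points, such that $\rho_i(\mu)\le r$ for all $i\in U$.*

*Proof* The set
$$W=\{(\xi_i,\xi_iv_i)_{i\in U}:\xi\in\Delta_U,\ v_i\in K_i\}$$
is compact and convex, of dimension $m<2d$. For $x\in L$, the linear function
$$\ell_x(\xi,u)=\sum_{i\in U}\langle T_ix,u_i-\xi_ix_i\rangle$$
satisfies $|\ell_x|\le1$ on $W$.

Let $W_0=W$. At step $t$, let $(\xi,u)$ be the centroid of $W_t$. Choose $x^t\in L$ with $u_i=\xi_ix_i^t$ for $i\in U$, and evaluate $Tx^t$. Then $\ell_{x^t}$ vanishes at the centroid. If it vanishes on all of $W$, return $\delta_{x^t}$. Otherwise put $W_{t+1}=W_t\cap\{\ell_{x^t}\le0\}$.

After $N$ steps, Grünbaum's theorem gives
$$\operatorname{vol}W_N<(r/2)^m\operatorname{vol}W.$$
If some $\omega\in W$ had $\ell_{x^t}(\omega)\le-r$ for all $t<N$, then $W_N$ would contain $\omega+\frac r2(W-\omega)$, which is impossible. By the minimax theorem, some convex combination $\sum_t\lambda_t\ell_{x^t}$ is therefore at least $-r$ on $W$. Taking $\xi$ to be a vertex of $\Delta_U$ shows that $\mu=\sum_t\lambda_t\delta_{x^t}$ has the required property. □

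The proof of Theorem 3.2 fixes one group of players after another. An algorithm knows neither these groups nor their weights. The method below therefore keeps every player fixed until that player's regret exceeds a threshold.

**Theorem 3.3** *Assume (A5), and let $G$ be hereditarily essentially quasimonotone. For $0<\varepsilon\le1/2$, a deterministic method finds, with $O(n^3d\log(n/\varepsilon))$ evaluations of $T$, a point $z\in K$ such that*
$$\langle T_iz,v-z_i\rangle\ge-\varepsilon\quad\text{for all }v\in K_i\text{ and all }i\in I.$$

*Proof* Put
$$t=\frac{\varepsilon}{2n},\qquad\theta=\frac{t^2}{5n},\qquad s=\theta^n.$$
Start from any $z\in K$. For $k=0,\dots,n-1$, perform the following round.

1. Put $U=\emptyset$ and $\mu=\delta_z$, and evaluate $Tz$.
2. While some $j\notin U$ has $\rho_j(\mu)>k\varepsilon/n$, add $j$ to $U$ and recompute $\mu$. The new $\mu$ is given by Lemma 3.3 for the $U$-slice through $z$, with $r=s^2$.
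3. Replace $z$ by $b(\mu)$.

The regrets in step 2 require no further evaluations. Lemma 3.3 is called at most $n^2$ times, and each call uses $O(dn\log(n/\varepsilon))$ evaluations. This gives the stated count.

We prove by induction that after $k$ rounds there is $F\subset I$ with $|F|\ge k$ such that
$$\rho_i(\delta_x)\le k\varepsilon/n\quad\text{for all }i\in F\text{ and all }x\in K\text{ with }x_F=z_F.\tag{8}$$
For $k=0$ take $F=\emptyset$. For $k=n$, (8) is the assertion of the theorem.

Assume (8) and consider the next round. Regret is a convex function of the measure. Hence, as long as $U\cap F=\emptyset$, (8) prevents each player of $F$ from being added to $U$. So $U$ never meets $F$, and $z_F$ does not change. If $F=I$, there is nothing more to prove.

Otherwise let $R=I\setminus F$, and let $U$, $\mu$ and $z=b(\mu)$ denote the values at the end of the round. Define
$$w_i=\int T_i\,d\mu\quad\text{for }i\in R\setminus U,\qquad w_i=0\quad\text{for all other }i.$$
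For $i\in R\setminus U$ we have $x_i=z_i$ on the support of $\mu$. The stopping rule of step 2 therefore gives
$$\langle w_i,z_i-v\rangle\le k\varepsilon/n\quad\text{for all }v\in K_i\text{ and all }i\in R.\tag{9}$$

In the linear perturbation $G^{-w}$, the regret under $\mu$ is zero for the players in $R\setminus U$, and at most $s^2$ for those in $U$. Lemma 3.1, with $M=2$, gives $\xi\in\Delta_R$ such that
$$\sum_{j\in R}\xi_j\langle T_jy-w_j,z_j-y_j\rangle\le3s\quad\text{for all }y\in K\text{ with }y_F=z_F.\tag{10}$$

Arrange the weights in decreasing order. Cut the list at the first place where a weight is at most $\theta$ times its predecessor, and let $S$ consist of the players before the cut. If there is no such place, let $S=R$. Then $S\ne\emptyset$ and
$$\xi_i\ge\theta^{n-1}/n,\qquad\xi_j\le\theta\xi_i\qquad\text{for }i\in S,\ j\in R\setminus S.\tag{11}$$

Let $i\in S$ and $v\in K_i$, and let $x\in K$ agree with $z$ on $F\cup S$. Insert $y=(z_i+t(v-z_i),x_{-i})$ into (10). The terms with $j\in S\setminus\{i\}$ vanish, and those with $j\in R\setminus S$ are at least $-2\xi_j$. By (11),
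$$t\,\langle T_iy-w_i,z_i-v\rangle\le\frac{3s}{\xi_i}+2n\theta\le5n\theta=t^2.$$
Since $x$ and $y$ differ only in coordinate $i$, we have $\|T_ix-T_iy\|\le t$. Together with (9), this yields
$$\langle T_ix,z_i-v\rangle\le k\varepsilon/n+2t=(k+1)\varepsilon/n.$$
Hence (8) holds for $k+1$ with the strictly larger set $F\cup S$. □

*Remark 3.2* We compare these results with earlier work.

1. For socially concave and zero-sum polymatrix games, the convergence of averages is due to [11–13], and it is recovered through Remark 2.1. Theorem 3.1 determines the largest class in which this convergence survives all linear perturbations. By Example 2.1, that class is not described by fixed weights.
2. In Theorem 3.2, the weights are produced by the proof and may vanish, whereas those of [7–9] are prescribed. Unlike Reny's theorem for discontinuous games [21], it makes no topological assumption on the dependence on the opponents' strategies.
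3. Anagnostides, Farina, Sandholm and Zhang [22] solve Lipschitz continuous variational inequalities in polynomial time under the Minty condition. They use a duality between Minty points and strict mixed solutions, to which Lemma 3.1 is related. Theorem 3.3 has a different hypothesis. It allows discontinuous operators and unknown weights that vary from point to point. It bounds the number of evaluations, not the arithmetic running time.

## 4 Conclusions

Essential quasimonotonicity entered the theory as a sufficient condition for weak solvability. Over product sets, under (A1)–(A4), it is exactly the condition under which no-regret averaging gives weak solutions for every linear perturbation. For continuous finite dimensional data, its Pareto form plays the same role for Nash equilibria. Its hereditary form gives strong solutions without continuity in the opponents' variables, and under (A5) these can be approximated with polynomially many evaluations.

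We have treated single-valued bifunctions and the orthant order only, so our results do not contain the multivalued theorem of [5]. It remains open which condition characterizes the convergence of no-regret averages to strong solutions in infinite dimensions. We also do not know whether the factor $n^3$ in Theorem 3.3 can be reduced.
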